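# Less Noise, Less Regularity: The β-Regularity Spaces of Continuous Target Shift Beyond Gaussian Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates under continuous target shift assume that the importance weight lies in a β-regularity space $\Phi_\beta$ of a conditional expectation operator. For a Gaussian label observed in Gaussian noise, these spaces shrink as the noise grows. We ask how they depend on the noise for other labels. For every $\beta>1$, we show that they are nested if and only if the label is Gaussian. When the label density is bounded above and below on $[0,1]$, the spaces $\Phi_2$ at two different noise levels share only the zero function. At all noise levels but at most one, the regularity of a weight is then an explicit function of its order as an entire function. This gives the exact rate exponent of Tikhonov regularization with a known source law, which cleaner features can lower from $2/3$ to $1/2$. The singular values, in contrast, are stable: curvature bounds on the label density trap every consecutive ratio between two Gaussian values.

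## 1 Introduction

Let $y\in\mathbb R$ be a label and $x$ a feature. Under target shift, the source and target domains share $p(x|y)$ but have different label densities $p_s(y)$ and $p_t(y)$. Adaptation uses the importance weight $\omega=p_t(y)/p_s(y)$. The function $\rho=\omega-1$ solves the ill-posed equation $T\rho=\eta$, where $T\rho=\mathbb E_s\{\rho(y)|x\}$ and $\eta=p_t(x)/p_s(x)-1$. The ReTaSA method of Kim et al. (2024) solves this equation by Tikhonov regularization. Its convergence theorem assumes that $\rho\in\Phi_\beta$ with $\beta\ge2$.

This assumption involves the singular functions of $T$, which are rarely known. Kim et al. therefore explain it, in Section A.1 of their supplement, with the model $x=y+\epsilon$ in which both terms are Gaussian. There the singular values decay geometrically, and a noisier feature gives a smaller space $\Phi_\beta$. This suggests that better measurements make the assumption easier to satisfy. We ask whether they do:

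*If a shift is β-regular at one noise level, is it still β-regular when the noise is reduced? Which shifts are β-regular in the first place?*

**Related Work** The spaces $\Phi_\beta$ come from inverse problems and instrumental regression (Carrasco et al., 2007; Darolles et al., 2011). Liu & Guo (2026) obtain finite-sample rates for continuous target shift by assuming an analogous condition for a kernel operator. The usual way to interpret or compare such conditions combines a norm comparison with operator monotonicity (Böttcher et al., 2006; see also Chen & Reiss, 2011), and this argument stops at $\beta=1$. At $\beta=1$, our description is essentially the classical one for the range of the Gaussian transform (Bargmann, 1961). These conditions are known to be restrictive in severely ill-posed problems (Hohage, 2000). We find that for $\beta\ge2$ they need not measure smoothness at all.

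We use the known fact that a Gaussian convolution has a complex zero unless it is itself Gaussian. Zhang (2026) and Miyatake (2026) use such zeros to study the minimum mean-square error and the score function. Alghamdi & Calmon (2021) prove a related rigidity result for polynomial posterior means. Klartag & Ordentlich (2024) bound the first nontrivial singular value of $T$, building on Klartag & Putterman (2021). Milman (2018) compares all eigenvalues of a diffusion generator with Gaussian ones.

**Our Contributions** To our knowledge, the following results are new.

1. Nestedness of the regularity spaces for any one $\beta>1$ characterizes Gaussian labels (Theorem 1).
2. For bounded labels, we compute the regularity index of every shift at all noise levels but at most one. A nonzero shift satisfies $\beta\ge2$ for at most one noise level (Theorem 2). The latter conclusion also holds in a model meeting all the distributional assumptions of Kim et al. (Proposition 1).
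3. We extend the Gaussian comparison from the first singular value of $T$ to every consecutive ratio, with sharp constants (Theorem 3).
4. We deduce exact Tikhonov rate exponents, which can deteriorate when noise is removed (Theorem 4).

Sections A–D contain the proofs.

## 2 The Additive Noise Model and Its Regularity Spaces

The source label has a density $p_s$, and $x=y+\epsilon$ with $\epsilon\sim N(0,v)$ independent of $y$. This covers vector features $\mathbf x=\mathbf a y+N(0,\Sigma)$, since by sufficiency they give the same $T^*T$, with $v=1/(\mathbf a^\top\Sigma^{-1}\mathbf a)$.

**Operator Notations** Let $g_v$ be the $N(0,v)$ density and $P_vf=f*g_v$. The source feature density is $q_v=P_vp_s$. The operator $T_v:L^2(p_s)\to L^2(q_v)$ and its adjoint are
$$T_v\rho=P_v(\rho p_s)/q_v,\qquad T_v^*\psi=P_v\psi .$$
Both are contractions that preserve means and do not increase supremum norms. Unmarked norms and inner products are those of $L^2(p_s)$ or $L^2(q_v)$.

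**Identifiability** Taking Fourier transforms shows that $T_v$ is injective. When it is compact, we write $1=\lambda_0\ge\lambda_1\ge\cdots$ for its singular values. The singular functions satisfy $T_v\varphi_j=\lambda_j\psi_j$ and $\varphi_0=1$.

**Definition 1.** Let $\|f\|_{\Phi_\beta}=\|(T_v^*T_v)^{-\beta/2}f\|$, taken to be infinite outside the range of $(T_v^*T_v)^{\beta/2}$. The space $\Phi_\beta(v)$ consists of the mean-zero $\rho$ with $\|\rho\|_{\Phi_\beta}<\infty$. The *regularity index* is $\beta^*(\rho,v)=\sup\{\beta\ge0:\rho\in\Phi_\beta(v)\}$.

For compact $T_v$, this is the condition $\sum_j\langle\rho,\varphi_j\rangle^2/\lambda_j^{2\beta}<\infty$ of Kim et al.

**Regularization** To isolate the effect of regularity, we take the source law as known. Given independent target features $x_1,\dots,x_m$, the Tikhonov estimator is
$$\widehat\rho_\alpha=(\alpha\mathrm I+T_v^*T_v)^{-1}\Big[\frac1m\sum_{l=1}^m\frac{g_v(x_l-\cdot)}{q_v(x_l)}-1\Big].\tag{1}$$
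The bracket is unbiased for $T_v^*\eta$. The *rate exponent* $\mathfrak e(\rho,v)$ is the supremum of all $a\ge0$ such that $\inf_{\alpha>0}\mathbb E\|\widehat\rho_\alpha-\rho\|^2=O(m^{-a})$.

## 3 Theoretical Analysis

Our first result holds for every label density.

**Theorem 1.**

*(a) If $\beta\le1$, or if $p_s$ is Gaussian, then $\Phi_\beta(v)\subseteq\Phi_\beta(u)$ whenever $u<v$.*

*(b) Suppose $p_s$ is not Gaussian, and fix $v>0$ and $\beta>1$. There is $\rho\in\Phi_\beta(v)$ with $|\rho|\le1/2$ such that*
$$\rho\notin\Phi_{1+\theta}(u)\quad\text{whenever } 0<\theta\le1 \text{ and } 0<v-u<\theta u/24 .$$

*Hence, for each $\beta>1$, the spaces $\Phi_\beta(v)$ decrease in $v$ if and only if $p_s$ is Gaussian.*

**Remark 1.** The function $1+\rho$ in (b) is a valid importance weight. An arbitrarily small reduction in noise takes its regularity from any prescribed level down to nearly $1$.

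We next consider labels of the kind assumed by Kim et al.

**Assumption 1.** *The density $p_s$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$.*

**Definition 2.** If $\rho$ agrees almost everywhere on $[0,1]$ with an entire function, let $M(r,\rho)=\max_{|z|\le r}|\rho(z)|$ and
$$\operatorname{ord}\rho=\inf\{d>0:\log M(r,\rho)\le r^d\text{ for all large }r\},\qquad \tau(\rho)=\limsup_{r\to\infty}\frac{\log M(r,\rho)}{r^2}.$$
Otherwise both quantities are infinite. We call $v$ *resonant* for $\rho$ if $\tau(\rho)=1/(2v)$.

A function has at most one resonant variance, and it has none unless its order is $2$.

**Theorem 2.** *Under Assumption 1, let $\rho\in L^2(p_s)$ be nonzero with mean zero. For every $v>0$,*
$$\beta^*(\rho,v)\ \ge\ \frac{2}{\max\{1,\operatorname{ord}\rho\}} .\tag{2}$$
*If $v$ is not resonant for $\rho$, then equality holds and $\rho\notin\Phi_2(v)$.*

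**Corollary 1.** *Under Assumption 1, let $u<v$.*

1. *For $\beta\le1$, we have $\Phi_\beta(v)\subseteq\Phi_\beta(u)$.*
2. *For $1<\beta<2$, neither space contains the other, although both contain all mean-zero polynomials.*
3. *For $\beta\ge2$, we have $\Phi_\beta(u)\cap\Phi_\beta(v)=\{0\}$.*

*Proof.* Part 1 is Theorem 1(a). By Theorem 2, a nonzero element of $\Phi_2$ at one variance is resonant there. It therefore has order $2$, and index $1$ at every other variance. This proves part 3 and the incomparability in part 2. Polynomials have order $0$, so (2) completes the proof. □

**Remark 2.** Away from resonance, the index depends on neither the noise level nor the source density. No nonconstant polynomial weight or exponential tilt satisfies $\beta\ge2$, although each satisfies every $\beta<2$. For vector features, if a nonzero shift satisfies $\beta\ge2$, appending one informative measurement with independent Gaussian noise destroys the condition.

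Kim et al. also require bounded features. Wrapping the noise provides them. If $p_s\in C^k[0,1]$ is positive, the next model satisfies their completeness condition and their Assumptions 1 and 3.

**Proposition 1.** *Under Assumption 1, let $x=(y+\epsilon)\bmod1$. Suppose the periodic extension of $p_s$ is not almost everywhere equal to a real analytic function, as when $p_s$ is continuous on $[0,1]$ and $p_s(0)\ne p_s(1)$. Then $\Phi_2(u)\cap\Phi_1(v)=\{0\}$ for all $u<v$. In particular, the spaces $\Phi_2$ intersect pairwise in $\{0\}$.*

The other lesson of the Gaussian example, geometric decay of the singular values, does extend. Curvature takes the place of the inverse variance.

**Assumption 2.** *We have $p_s=e^{-U}$ on $\mathbb R$, where $U\in C^2$ and $0<\kappa\le U''\le K<\infty$.*

**Theorem 3.** *Under Assumption 2, $T_v$ is compact, and for every $j\ge0$,*
$$\frac1{1+Kv}\le\frac{\lambda_{j+1}^2}{\lambda_j^2}\le\frac1{1+\kappa v}.$$

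**Remark 3.** Gaussian labels attain both bounds. The upper bound for $j=0$ follows from Theorem 1.1 of Klartag & Ordentlich (2024). When $K/\kappa$ is close to $1$, every ratio is close to its Gaussian value, yet Theorem 1(b) applies unless the label is exactly Gaussian.

**Theorem 4.** *Suppose Assumption 1 or 2 holds, $\rho\ne0$, and $\omega=1+\rho$ lies between two positive constants. Then*
$$\mathfrak e(\rho,v)=\frac{b}{b+1},\qquad b=\min\{\beta^*(\rho,v),2\}.$$
*In particular:*

1. *Under Assumption 1, $\mathfrak e(\rho,v)=2/(2+\max\{1,\operatorname{ord}\rho\})$ at every nonresonant $v$.*
2. *Under Assumption 1, if $\rho\in\Phi_2(v)$, the exponent is $2/3$ at $v$ and $1/2$ at every other variance.*
3. *Under Assumption 2 with $p_s$ not Gaussian, for every $v$ there is a weight with $\mathfrak e(\rho,v)=2/3$ and $\lim_{u\uparrow v}\mathfrak e(\rho,u)=1/2$.*

**Remark 4.** For bounded labels and nonresonant $v$, Theorems 2 and 4 give the following values.

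| Nonconstant weight $\omega$, up to normalization | $\beta^*$ | Rate exponent |
|---|---|---|
| Polynomial, or $e^{cy}$ | $2$, not attained | $2/3$ |
| $e^{cy^d}$ with integer $d\ge2$ | $2/d$ | $2/(2+d)$ |
| Not entire, such as $1/(1+y)$ | $0$ | $0$ |

## 4 Discussions

Our results do not contradict the theorem of Kim et al. They show that its hypothesis $\beta\ge2$ can hold only through a coincidence between the shift and the noise level in our bounded-label models. Guarantees for $\beta<2$ cover the natural examples, and Theorem 2 identifies which $\beta$ to use.

The loss in Theorem 4 belongs to the estimator, since cleaner features always carry at least as much information. In part 2, one can raise the exponent at $u<v$ from $1/2$ to $2/3$ by adding independent $N(0,v-u)$ noise to the features.

Theorem 4 concerns a fixed shift and a known source law, and it is not a minimax statement. Theorem 2 does not decide membership at the endpoint $\beta=\beta^*<2$. Non-Gaussian noise and nonlinear vector features remain open.

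## A Proof of Theorem 1

Throughout the proofs, $c$ and $C$ denote positive constants. They may depend on the model, on $\rho$ and on fixed exponents, but not on running indices or radii. Let $\mathcal I_v$ be the set of functions $\psi$ with $\int|\psi(x)|e^{a|x|}g_v(x)dx<\infty$ for all $a>0$. We first establish two lemmas.

**Lemma 1.**

*(i) We have $L^2(q_v)\subseteq\mathcal I_v$. For $\psi\in\mathcal I_v$ and $0<\delta\le v$, the function*
$$P_\delta\psi(z)=e^{-z^2/(2\delta)}\int e^{zx/\delta}\psi(x)g_\delta(x)dx\tag{3}$$
*is entire, and it vanishes identically only if $\psi=0$. In particular, $T_v^*$ is injective.*

*(ii) For $h\in L^2(q_v)$, we have $\|P_vh\|_{\Phi_1}=\|h\|$. Each $\rho\in\Phi_1(v)$ has a unique representer $h_v\in L^2(q_v)$ with $\rho=P_vh_v$. If $u<v$, then $\rho\in\Phi_1(u)$, and $h_u=P_{v-u}h_v$ is entire.*

*(iii) If $\rho\in\Phi_{1+\theta}(v)$ with $0<\theta\le1$, then for all real or complex $f\in L^2(q_v)$,*
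$$|\langle h_v,f\rangle|\le\|\rho\|_{\Phi_{1+\theta}}\|f\|^{1-\theta}\|P_vf\|^{\theta}.\tag{4}$$

*Proof.* (i) Restricting the integral defining $q_v$ to a bounded interval gives $q_v(x)\ge c\,g_v(x)e^{-C|x|}$. The inclusion follows by Cauchy–Schwarz. Since $g_\delta\le Cg_v$, the integral in (3) is entire. On the imaginary axis it is the Fourier transform of $\psi g_\delta$, which determines $\psi$. Finally, an entire function that vanishes $p_s$-almost everywhere is zero.

(ii) Write $T=T_v$. Both $T$ and $T^*$ are injective, so $T=W|T|$ with $W$ unitary. Thus $T^*=|T|W^*$, which gives the first two claims. The map $S=P_{v-u}:L^2(q_v)\to L^2(q_u)$ is a conditional expectation, hence a contraction, and $T_v^*=T_u^*S$. Now apply (i).

(iii) Since $T^*|T^*|^\theta=|T|^{1+\theta}W^*$, we have $h_v=|T^*|^\theta\zeta$ with $\|\zeta\|=\|\rho\|_{\Phi_{1+\theta}}$. Hölder's inequality for the spectral measure gives $\||T^*|^\theta f\|\le\|f\|^{1-\theta}\|T^*f\|^\theta$. □

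The next estimate is standard in Nevanlinna theory.

**Lemma 2.** *If $F$, $G$ and $h=F/G$ are entire and $G(0)\ne0$, then*
$$\log M(r,h)\le3\{\log^+M(2r,F)+\log^+M(2r,G)-\log|G(0)|\}.$$

*Proof.* By subharmonicity and the Poisson formula, $\log M(r,h)$ is at most three times the mean of $\log^+|h|$ on $|z|=2r$. We have $\log^+|h|\le\log^+|F|+\log^+|G|-\log|G|$. The mean of $\log|G|$ is at least $\log|G(0)|$. □

*Proof of Theorem 1.* (a) The factorization $T_v^*=T_u^*S$ gives $T_v^*T_v\le T_u^*T_u$. For $\beta\le1$, the Löwner–Heinz inequality gives $(T_v^*T_v)^\beta\le(T_u^*T_u)^\beta$. Douglas's lemma, which states that $AA^*\le BB^*$ implies $\operatorname{Ran}A\subseteq\operatorname{Ran}B$, gives the inclusion. For a Gaussian label with variance $\sigma_0^2$, the $\varphi_j$ are Hermite polynomials independent of $v$, and $\lambda_j^2=\{\sigma_0^2/(\sigma_0^2+v)\}^j$ decreases in $v$. This gives the inclusion for all $\beta$.

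(b) We first construct a shift whose representer has a pole. The function $q_v$ is entire and satisfies
$$|q_v(z)|\le Ce^{|z|^2/(2v)}.\tag{5}$$
If it had no zero, Hadamard's theorem would make it the exponential of a polynomial of degree at most two. It would then be a Gaussian density, and dividing characteristic functions would show that $p_s$ is Gaussian. Hence $q_v(z_0)=0$ for some $z_0\in\mathbb C$.

The functional $\ell(w)=\int g_v(z_0-y)w(y)p_s(y)dy$ is bounded and nonzero on $L^2(p_s)$, and it annihilates constants. Choose an integer $k\ge0$ with $2k+2\ge\beta$. The operator $(T_v^*T_v)^k$ has dense range, and bounded functions are dense. Thus $w=(T_v^*T_v)^kf$ satisfies $\ell(w)\ne0$ for some bounded real $f$. After centering and scaling, $f$ has mean zero and $|f|\le1/2$.

Set $\psi=T_vw$ and $\rho=T_v^*\psi$. Then $\rho\in\Phi_\beta(v)$ and $|\rho|\le1/2$. The quotient $\psi=P_v(wp_s)/q_v$ has a pole at $z_0$, so it has no entire extension.

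Now let $\delta=v-u\in(0,\theta u/24)$, and suppose that $\rho\in\Phi_{1+\theta}(u)$. Its representer at variance $u$ is the entire function $h=P_\delta\psi$. Applying (4) at variance $u$ to complex exponentials gives
$$\Big|\int e^{\mathrm i\xi x}h(x)q_u(x)dx\Big|\le Ce^{-\theta u\xi^2/2}\qquad(\xi\in\mathbb R).$$
Fourier inversion yields $|h(z)q_u(z)|\le Ce^{|z|^2/(2\theta u)}$. By Lemma 2 and (5),
$$\log M(r,h)\le3\Big(\frac{2r^2}{\theta u}+\frac{2r^2}{u}\Big)+C\le\frac{12r^2}{\theta u}+C .$$
Since $12/(\theta u)<1/(2\delta)$, formula (3) gives
$$\Big|\int e^{\mathrm i\xi x/\delta}\psi(x)g_\delta(x)dx\Big|=e^{-\xi^2/(2\delta)}|h(\mathrm i\xi)|\le Ce^{-c\xi^2}.$$
By Fourier inversion, $\psi g_\delta$ has an entire extension, and hence so does $\psi$. This is a contradiction.

The final assertion follows by taking $\theta=\min\{\beta-1,1\}$. □

## B Proofs of Theorem 2 and Proposition 1

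For $1\le d<2$, let $\mathcal O_d$ be the class of entire functions with $|f(z)|\le C\exp(C|z|^d)$. With $Z$ standard normal, the operators
$$P_vf(z)=\mathbb Ef(z+\sqrt vZ),\qquad P_{-v}f(z)=\mathbb Ef(z+\mathrm i\sqrt vZ)$$
preserve $\mathcal O_d$, because $\mathbb E\exp(C|Z|^d)<\infty$. The mean value property gives $P_vP_{-v}f=f$. Also, $\mathcal O_d\subseteq\mathcal I_v$.

The functions $H_n=P_{-v}(z^n)$ are the monic Hermite polynomials for $N(0,v)$. They satisfy $\int H_n^2g_v=v^nn!$ and
$$\int f(y+x)H_n(x)g_v(x)dx=v^n(P_vf)^{(n)}(y)\qquad(f\in\mathcal I_v).\tag{6}$$
Apply Parseval's identity conditionally on $y$, and then integrate over $y$. For any label density and $f_1,f_2\in L^2(q_v)$, this gives
$$\langle f_1,f_2\rangle=\sum_{k\ge0}\frac{v^k}{k!}\big\langle(P_vf_1)^{(k)},(P_vf_2)^{(k)}\big\rangle.\tag{7}$$

Assumption 1 is in force for the rest of this section.

**Lemma 3.** *For $h\in L^2(q_v)$ and $n\ge0$,*
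$$M(r,P_vh)\le\|h\|e^{(r+1)^2/(2v)},\qquad \|y^n\|_{\Phi_1}^2=\|H_n\|^2\le n!\,v^ne^{2\sqrt{n/v}}.\tag{8}$$
*If $\rho\in\Phi_1(v)$ is nonzero and $v$ is not resonant for $\rho$, then $h_v$ is entire.*

*Proof.* By (7), some $y_0\in[0,1]$ satisfies $\sum_kv^k|(P_vh)^{(k)}(y_0)|^2/k!\le\|h\|^2$. Cauchy–Schwarz applied to the Taylor series at $y_0$ gives the first bound. Again by (7), and since $\|y^l\|\le1$,
$$\|H_n\|^2\le n!\,v^n\sum_{l=0}^n\binom nl\frac{v^{-l}}{l!}\le n!\,v^n\sum_{l\ge0}\frac{(n/v)^l}{(l!)^2}\le n!\,v^ne^{2\sqrt{n/v}}.$$

For the last claim, the first bound gives $\tau(\rho)\le1/(2v)$, and nonresonance makes this strict. Choose $u>v$ and $\tau'$ with $\tau(\rho)<\tau'<1/(2u)$. By Cauchy's estimates, the Taylor coefficients of $\rho$ satisfy $|a_n|\le C(2e\tau'/n)^{n/2}$. At variance $u$, (8) and Stirling's formula give
$$|a_n|\,\|y^n\|_{\Phi_1}\le(2\tau'u)^{n/2}e^{o(n)}.$$
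This is summable, so $\rho\in\Phi_1(u)$. Lemma 1(ii) now shows that $h_v$ is entire. □

The first estimate below is of a classical type (Hille & Tamarkin, 1931). The second shows that the singular functions grow more slowly than any power of $1/\lambda_j$ on each fixed disc.

**Lemma 4.** *The operator $T_v$ is compact, and $\log(1/\lambda_j)=\frac12j\log j+O(j)$. For each $0<\theta<1$,*
$$M(r,\varphi_j)\le\lambda_j^{-\theta}\exp(Cr^{2/\theta})\qquad(r\ge1,\ j\ge0).\tag{9}$$

*Proof.* The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ is bounded by $\sqrt{2l+1}(8r)^l$ on $|z|\le r$, for $r\ge1$. Since $p_s$ is bounded below, there is $A\ge2$ such that
$$M(r,Q)\le(Ar)^n\|Q\|\qquad(\deg Q<n,\ r\ge1).\tag{10}$$
Let $Q_nf$ be the Taylor polynomial of degree less than $n$ of an entire function $f$. Cauchy's estimates give
$$M(r,f-Q_nf)\le2(r/R)^nM(R,f)\qquad(R\ge2r).\tag{11}$$

The operator $Q_jT_v^*$ has rank at most $j$. Using (8) and (11) with $r=1$ and $R=2\sqrt j$, we get $\|T_v^*-Q_jT_v^*\|\le C^jj^{-j/2}$ for $j\ge1$. This proves compactness and the upper bound on $\lambda_j$.

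If $\deg Q\le j$, its coefficients are at most $A^{j+1}\|Q\|$ in modulus, by (10). Then (8) gives $\|Q\|_{\Phi_1}\le C^{j+1}\sqrt{j!}\,\|Q\|$. These polynomials form a space of dimension $j+1$, so the min–max principle gives the lower bound on $\lambda_j$.

For (9), put $R=(Ar)^{1/\theta}$ and $L=\lambda_j^{-1}e^{(R+1)^2/(2v)}$. By (8), $M(R,\varphi_j)\le L$. Combining (10) with (11) at radii $1$ and $r$ gives
$$M(r,\varphi_j)\le(Ar)^n(1+4R^{-n}L).$$
Take the least $n$ with $R^n\ge L$. The right side is then at most $5R^{n\theta}\le5(RL)^\theta$, which proves (9). □

In particular, $\sum_j\lambda_j^\varepsilon<\infty$ for every $\varepsilon>0$.

*Proof of Theorem 2.* Write $b_0=2/\max\{1,\operatorname{ord}\rho\}$.

**Step 1: $\rho\in\Phi_\beta(v)$ for $0<\beta<b_0$.** Apply (7) to $H_n$ and $T_v\varphi_j$. Since $P_vT_v\varphi_j=\lambda_j^2\varphi_j$,
$$\langle y^n,\varphi_j\rangle=\langle H_n,T_v\varphi_j\rangle=\lambda_j^2\sum_{k=0}^n\binom nkv^k\langle y^{n-k},\varphi_j^{(k)}\rangle .$$
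On $[0,1]$, Cauchy's estimates and (9) give $|\varphi_j^{(k)}|\le k!\,M(2,\varphi_j)\le Ck!\,\lambda_j^{-\theta}$. Therefore
$$|\langle y^n,\varphi_j\rangle|\le\min\{1,\ C\lambda_j^{2-\theta}(1+v)^nn!\}.$$

Choose $\gamma\in(\beta/2,b_0/2)$, so that $\gamma<1$ and $\operatorname{ord}\rho<1/\gamma$. For $d\in(\operatorname{ord}\rho,1/\gamma)$, the Taylor coefficients of $\rho$ satisfy $|a_n|\le C(ed/n)^{n/d}$. Using $\min\{1,s\}\le s^\gamma$, we obtain
$$|\langle\rho,\varphi_j\rangle|\le C\lambda_j^{(2-\theta)\gamma}\sum_n|a_n|\{(1+v)^nn!\}^\gamma\le C\lambda_j^{(2-\theta)\gamma}.$$
For small $\theta$ the exponent exceeds $\beta$, so $\rho\in\Phi_\beta(v)$. This proves (2).

**Step 2: if $\rho\in\Phi_\beta(v)$ and $0<\beta\le1$, then $\operatorname{ord}\rho\le2/\beta$.** For $0<\theta<\beta$, (9) gives
$$\sum_j|\langle\rho,\varphi_j\rangle|M(r,\varphi_j)\le C\exp(Cr^{2/\theta})\sum_j\lambda_j^{\beta-\theta}.$$
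The singular expansion of $\rho$ thus converges locally uniformly to an entire function of order at most $2/\theta$. Let $\theta\uparrow\beta$.

**Step 3: the same holds for $1<\beta\le2$ when $v$ is not resonant.** By Lemma 3, $h=h_v$ is entire. Put
$$B(z)=\frac{q_v(z)}{g_v(z)}=\int_0^1e^{zy/v-y^2/(2v)}p_s(y)dy .$$
Then $B(0)>0$ and $|B(z)|\le e^{|z|/v}$. Hence $hB\in\mathcal I_v$, and $G=P_v(hB)$ is entire. By (6), (4) with $\theta=\beta-1$, and (8),
$$v^n|G^{(n)}(0)|=|\langle h,H_n\rangle|\le C\|H_n\|^{2-\beta}\|y^n\|^{\beta-1}\le C^{n+1}(n!)^{1-\beta/2}.$$
The Taylor coefficients of $G$ are thus at most $C^{n+1}(n!)^{-\beta/2}$ in modulus, so $G\in\mathcal O_{2/\beta}$.

Since $P_v$ is injective on $\mathcal I_v$, we have $hB=P_{-v}G\in\mathcal O_{2/\beta}$. Because $h$ is entire and $2/\beta\ge1$, Lemma 2 gives $h\in\mathcal O_{2/\beta}$. Finally, $\rho=P_vh\in\mathcal O_{2/\beta}$.

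**Step 4: $\rho\notin\Phi_2(v)$ when $v$ is not resonant.** Suppose otherwise. Then $h=T_vw$ for some $w\in L^2(p_s)$, and $h\in\mathcal O_1$ by Step 3.

For real $x$ with $|x|\ge1$, let $y_*=0$ if $x<0$ and $y_*=1$ if $x>0$. Assumption 1 gives $p_s(y|x)\le C|x|e^{-|x||y-y_*|/v}$. Consequently,
$$\mathbb E_s(|y-y_*|\mid x)\le C/|x|,\qquad \mathbb E_s(|w(y)|\mid x)\le C\|w\|\,|x|^{1/2}.$$
Analytic continuation of $hq_v=P_v(wp_s)$ gives, for real $\xi$,
$$h(x+\mathrm i\xi)\,\mathbb E_s\{e^{\mathrm i\xi(y-y_*)/v}\mid x\}=\mathbb E_s\{w(y)e^{\mathrm i\xi(y-y_*)/v}\mid x\}.$$
If $|\xi|\le c|x|$ with $c$ small, the expectation on the left has modulus at least $1/2$. Thus $|h(z)|\le C(1+|z|)^{1/2}$ on a double sector around the real axis.

The function $\{h(z)-h(0)\}/z$ belongs to $\mathcal O_1$, is bounded on this double sector, and tends to zero along the real axis. The two remaining sectors have opening less than $\pi$, so the Phragmén–Lindelöf principle bounds it there too. By Liouville's theorem it vanishes. Hence $h$ and $\rho$ are constant, contradicting that $\rho$ is nonzero with mean zero.

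For nonresonant $v$, Steps 2–4 show that $\rho\in\Phi_\beta(v)$ with $\beta>0$ forces $\beta<2$ and $\operatorname{ord}\rho\le2/\beta$. Hence $\beta\le b_0$, which gives equality in (2). □

*Proof of Proposition 1.* Extend all functions periodically. The formulas for $T_v$ and $T_v^*$ are unchanged, and $P_u$ is injective on periodic $L^2$ functions. If $\rho\in\Phi_2(u)\cap\Phi_1(v)$, then $\rho=P_uh$ with $h=T_uw=P_{v-u}\psi$ for some square-integrable $w$ and $\psi$. Thus $h$ is entire and periodic.

For $n\in\mathbb Z$, let $e_n(y)=e^{2\pi\mathrm iny}$, $F_n=P_u(e_nwp_s)$ and $G_n=P_u(e_np_s)$. Completing the square gives
$$P_u(e_nf)(z)=e_n(z)e^{-2\pi^2n^2u}(P_uf)(z+2\pi\mathrm inu).$$
Therefore $h(z+2\pi\mathrm inu)=F_n(z)/G_n(z)$. Both $F_n$ and $G_n$ are bounded on $|\operatorname{Im}z|\le2$, uniformly in $n$.

The mean of $G_n$ over $[0,1]$ is $c_n=\int_0^1e_np_s$, so $|G_n(x_n)|\ge|c_n|$ for some real $x_n$. When $c_n\ne0$, Lemma 2 centered at $x_n$ with $r=1$ gives
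$$\sup_{x\in\mathbb R}|h(x+2\pi\mathrm inu)|\le C|c_n|^{-3}.$$
Shifting the contour, the $k$th Fourier coefficient of $h$ has modulus at most $C|c_n|^{-3}e^{4\pi^2knu}$.

Non-analyticity of $p_s$ means that $\limsup_{n\to\infty}|c_n|^{1/n}=1$, and $|c_{-n}|=|c_n|$. For $k\ne0$, take $n$ of sign opposite to $k$, and let $|n|\to\infty$ along a subsequence attaining this limit. The $k$th coefficient vanishes. Hence $h$ is constant and $\rho=0$. □

## C Proof of Theorem 3

We follow the heat flow as in Klartag & Putterman (2021), but track a function together with its derivative. Differentiation shifts the index of a singular value by one, as it does for Sturm–Liouville eigenvalues (Crum, 1955).

For $u>0$, write $q_u=e^{-U_u}$ and let $\|\cdot\|_u$ be the norm of $L^2(q_u)$. The adjoint of differentiation in this space is $D_uf=U_u'f-f'$.

**Lemma 5.** *Let $\kappa_u=\kappa/(1+\kappa u)$ and $K_u=K/(1+Ku)$. If $f\in C^1$ and both $f$ and $f'$ grow at most polynomially, then*
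$$\|f'\|_u^2+\kappa_u\|f\|_u^2\le\|D_uf\|_u^2\le\|f'\|_u^2+K_u\|f\|_u^2.\tag{12}$$
*If $a$ is bounded and continuous, then $\|T_ua\|_u\to\|a\|$ as $u\downarrow0$, and*
$$\frac{d}{du}\|T_ua\|_u^2=-\|(T_ua)'\|_u^2.\tag{13}$$

*Proof.* Direct differentiation gives $U_u''(x)=1/u-\operatorname{Var}_s(y|x)/u^2$. The second derivative of $-\log p_s(y|x)$ in $y$ lies in $[\kappa+1/u,K+1/u]$. By the Cramér–Rao and Brascamp–Lieb inequalities, the conditional variance lies between the reciprocals of these endpoints. Hence $\kappa_u\le U_u''\le K_u$. Integration by parts gives $\|D_uf\|_u^2=\|f'\|_u^2+\int U_u''f^2q_u$, which proves (12).

Put $a_u=T_ua$. Both $q_u$ and $a_uq_u$ solve the heat equation, so
$$\partial_u(a_u^2q_u)=\tfrac12(a_u^2q_u)''-(a_u')^2q_u.$$
The conditional variance bound shows that $a_u$, $a_u'$ and $a_u''$ are bounded, locally uniformly in $u>0$. Each term is therefore bounded by $C(1+x^2)q_u$, which has Gaussian tails. Integrating proves (13). Finally, $a_u^2q_u\to a^2p_s$ pointwise, $a_u^2q_u\le Cq_u$, and $q_u\to p_s$ in $L^1$. This gives the limit at zero. □

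*Proof of Theorem 3.* Initially, define the $\lambda_j$ by the max–min formula, which does not require compactness.

**Upper bound.** For nonzero $f\in C_c^\infty(\mathbb R)$, put $a=f/p_s$ and $b=-f'/p_s$. Then $a_u=T_ua$ and $b_u=T_ub$ satisfy $b_u=D_ua_u$. Let $G(u)=\|a_u\|_u^2$ and $H(u)=\|b_u\|_u^2$, both of which are positive. By (12) and (13),
$$G'=-\|a_u'\|_u^2\ge-H+\kappa_uG .$$
Also, $H=\langle b_u',a_u\rangle\le\|b_u'\|_uG^{1/2}$, so $H'\le-H^2/G$. Together these give $\{\log(H/G)\}'\le-\kappa_u$. Integrating over $(0,v]$ yields
$$\frac{\|T_vb\|^2}{\|b\|^2}\le\frac1{1+\kappa v}\,\frac{\|T_va\|^2}{\|a\|^2}.$$

The maps $f\mapsto a$ and $f\mapsto b$ are injective. The functions $b$ are dense in the mean-zero subspace, since any function orthogonal to all of them has zero distributional derivative. Minimize both sides over a $(j+1)$-dimensional space of functions $f$, and take the supremum over such spaces. We obtain $\lambda_{j+1}^2\le\lambda_j^2/(1+\kappa v)$. In particular $\lambda_j\to0$, so $T_v$ is compact.

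**Lower bound.** For a nonconstant polynomial $f$, let $h_u=P_{-u}f$. By (7),
$$F(u):=\|h_u\|_u^2=\sum_k\frac{u^k}{k!}\|f^{(k)}\|^2,\qquad F'=\|h_u'\|_u^2,\qquad F''=\|h_u''\|_u^2 .$$
Cauchy–Schwarz and (12) give
$$(F')^2=\langle h_u,D_uh_u'\rangle^2\le F\,(F''+K_uF').$$
Thus $\{\log(F'/F)\}'\ge-K_u$. Write $\mathcal R(f)=\|f\|_{\Phi_1}^2/\|f\|^2\ge1$ at variance $v$. Integration gives
$$\mathcal R(f)\le(1+Kv)\,\mathcal R(f').$$

Polynomials are dense in $L^2(q_v)$ because $q_v$ has Gaussian tails. Hence $\lambda_j^{-2}$ is the infimum of $\max_E\mathcal R$ over $(j+1)$-dimensional polynomial spaces $E$. The antiderivatives of the elements of $E$ form a space of dimension $j+2$, and nonzero constants have $\mathcal R=1$. Therefore $\lambda_{j+1}^{-2}\le(1+Kv)\lambda_j^{-2}$. □

## D Proof of Theorem 4

We use a converse argument of the kind developed by Neubauer (1997) and Hohage & Weidling (2017). Lemma 4 and Theorem 3 supply the spectral facts it needs. Under either assumption,
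$$\sum_j\lambda_j^\varepsilon<\infty\ \text{ for all }\varepsilon>0,\qquad\frac{\log\lambda_{j+1}}{\log\lambda_j}\to1.\tag{14}$$

The bracket in (1) has mean zero in $y$. For $j\ge1$, its coefficient on $\varphi_j$ is $\lambda_jm^{-1}\sum_l\psi_j(x_l)$. Hence the risk equals $S(\alpha)+V(\alpha)/m$, where
$$S(\alpha)=\sum_{j\ge1}\frac{\alpha^2\langle\rho,\varphi_j\rangle^2}{(\alpha+\lambda_j^2)^2},\qquad V(\alpha)=\sum_{j\ge1}\frac{\lambda_j^2\operatorname{Var}_t\psi_j}{(\alpha+\lambda_j^2)^2}.$$
The function $S$ is increasing and $V$ is decreasing. The feature density ratio $T_v\omega$ lies between two positive constants, and so do the variances $\operatorname{Var}_t\psi_j$.

For $0<\varepsilon<1$, each term of $V$ is at most $C\lambda_j^{2\varepsilon}\alpha^{-1-\varepsilon}$. The term with $\lambda_{j+1}^2<\alpha\le\lambda_j^2$ is at least $c\lambda_j^{-2}$. By (14),
$$V(\alpha)=\alpha^{-1+o(1)}\qquad(\alpha\downarrow0).$$

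For $0<\beta<b$, we have $S(\alpha)\le\|\rho\|_{\Phi_\beta}^2\alpha^\beta$. Taking $\alpha=m^{-1/(\beta+1)}$ and letting $\beta\uparrow b$ gives $\mathfrak e\ge b/(b+1)$. This bound is trivial if $b=0$.

Conversely, suppose the optimal risk is $O(m^{-a})$ with $0<a<1$. Fix $0<\beta<a/(1-a)$ and put $\alpha_m=m^{-a/\beta}$. For $\alpha\le\alpha_m$, the variance term is at least $m^{a/\beta-1+o(1)}$, which is of larger order than $m^{-a}$. For large $m$, every choice of $\alpha$ with risk $O(m^{-a})$ therefore exceeds $\alpha_m$. It follows that $S(\alpha_m)=O(\alpha_m^\beta)$. Since $\alpha_{m+1}/\alpha_m\to1$, we get $S(\alpha)=O(\alpha^\beta)$.

Because $\rho\ne0$, we have $S(\alpha)\ge c\alpha^2$ for $\alpha\le1$, so $\beta\le2$. Taking $\alpha=\lambda_j^2$ gives $\langle\rho,\varphi_j\rangle^2\le C\lambda_j^{2\beta}$, and (14) then gives $\beta^*\ge\beta$. Hence $a/(1-a)\le b$, which proves the formula.

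Parts 1 and 2 follow from Theorem 2, since a nonzero element of $\Phi_2(v)$ has order $2$ and is resonant only at $v$. For part 3, take $\rho$ from Theorem 1(b) with $\beta=2$. For $u<v$ close to $v$, Theorem 1 gives $1\le\beta^*(\rho,u)\le1+24(v-u)/u$. □
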